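\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\wide}{\mathsf{wide}}
\newcommand{\narrow}{\mathsf{narrow}}

\title{Decision Support in Environments with Cycles:\\
Near-Greedy Set-Valued Policies Need Only One Bit of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-valued policy offers its user a menu of actions. It is near-greedy if it offers exactly those actions whose worst-case value, under the policy itself, is at least a fraction $1-\zeta$ of the optimal value. Tang et al.\ (2020) gave existence, uniqueness and learning guarantees for acyclic Markov decision processes with non-negative rewards, and showed that one cycle can destroy existence. We remove acyclicity at the cost of one randomly updated bit of memory. For every finite discounted or terminating process with non-negative rewards, and every $\zeta$, we construct such a near-greedy policy in polynomial time. Its two menus are the smallest and the largest that any near-greedy policy can offer. This gives an exact criterion for uniqueness, of which the acyclic theorem is a special case. A model-free temporal difference algorithm almost surely returns an exactly near-greedy policy after finite time. With replay, it finds an approximate one from a number of samples nearly linear in the number of state-action pairs. We also treat deterministic memory and memory that ignores the chosen action, and give lower bounds for both.
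\end{abstract}

\section{Introduction}

A decision support system rarely knows everything that matters to its user. A clinician may care about side effects or cost, which the reward of a Markov decision process (MDP) leaves out. It is therefore useful to offer several actions, with a guarantee that holds however the user chooses among them. Set-valued policies (SVPs) formalize this idea \citep{fard}.

\citet{tang} proposed a self-consistent rule for the menus. An action should be offered if and only if taking it, and then making the worst offered choices, earns at least $(1-\zeta)V^*(s)$. Their Theorem~1 states that this \emph{near-greedy} SVP exists and is unique when the MDP is a directed acyclic graph (DAG) with non-negative rewards. Their Theorem~2 states that a temporal difference (TD) algorithm converges under the same hypothesis. However, patients relapse and states recur. On MDPs with cycles, Tang et al.\ found that the rule may have no solution and that iterating it may oscillate. They suggested adding temporal information to the state. In a continuing task this gives an infinite graph, with no last layer from which to start their backward induction.

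We determine how much must be added to the state. A clock does not suffice, but one suitably updated bit always does. Specifically:
\begin{itemize}
\item we construct in polynomial time an exactly near-greedy SVP with one bit of memory, for every transition graph and every $\zeta$, and characterize when the solution is unique (Theorem~\ref{thm:exist});
\item we give a TD algorithm that converges in all these cases, together with a finite-sample bound (Theorem~\ref{thm:learn});
\item we show that the memory can be made deterministic (Theorem~\ref{thm:det}) or, up to any positive tolerance, independent of the chosen action (Theorem~\ref{thm:blind}); and
\item we show that deterministic memory can need arbitrarily many states, that the tolerance is unavoidable, and that existence without memory is NP-complete (Section~\ref{sec:examples}).
\end{itemize}

\section{Background}

Let $\cS$ be a finite set of non-terminal states, $\cA$ a finite set of actions, and $m=|\cS||\cA|$. The transition probabilities are $p(s'|s,a)$, and any missing mass leads to termination, which has value $0$. The discount factor is $\gamma\in[0,1]$. Mean rewards are non-negative and scaled so that $r(s,a)\in[0,1]$. For $v:\cS\to\mathbb R$, write
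\[
Pv(s,a)=\sum_{s'}p(s'|s,a)v(s'),\qquad Bv=r+\gamma Pv .
\]
Inequalities between functions are pointwise. Throughout, we assume there is a function $h:\cS\to[1,H]$ with
\begin{equation}\label{eq:h}
1+\gamma Ph(s,a)\le h(s)\qquad\text{for all }s,a.
\end{equation}
If $\gamma<1$, take $h\equiv H=1/(1-\gamma)$. If every policy terminates almost surely, as in a DAG, one can take the largest expected time to termination. The optimal value satisfies $0\le V^*\le h$.

\subsection{Set-Valued Policies with Memory}

\begin{definition}
An \emph{SVP with memory} consists of a finite or countable set $\cZ$, non-empty menus $\pi(s,z)\subseteq\cA$, and an update rule $\mu(z'|s,z,a,s')$. It is \emph{memoryless} if $|\cZ|=1$, \emph{deterministic} if every update is a point mass, and \emph{action-blind} if $\mu$ does not depend on $a$.
\end{definition}

Such a policy is an ordinary SVP on the augmented state space $\cS\times\cZ$. The augmentation does not change the rewards, the dynamics of $s$, or $V^*$. We identify a memoryless SVP with its set of offered state-action pairs.

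\citet{fard} compute large memoryless SVPs from a known model by integer programming and search. \citet{drager} study the related problem of optimizing the permissiveness of a controller, and \citet{song} maximize menu size under model uncertainty. These works optimize over policies that meet a performance constraint, and do not address the near-greedy equation. We know of no existence or convergence theorem for that equation beyond those of \citet{tang}.

\subsection{Value Functions}

\begin{definition}\label{def:value}
The worst-case values of an SVP with memory are the bounded solution of
\begin{align*}
V^\pi(s,z)&=\min_{a\in\pi(s,z)}Q^\pi(s,z,a),\\
Q^\pi(s,z,a)&=r(s,a)+\gamma\sum_{s',z'}p(s'|s,a)\,\mu(z'|s,z,a,s')\,V^\pi(s',z').
\end{align*}
\end{definition}

The minimum is taken separately for each $z$, so the guarantee covers a user who sees the memory. For a margin $\zeta\in[0,1]$, put $\tau=(1-\zeta)V^*$. For a memoryless SVP $D$, define
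\[
T_Dv(s)=\min_{a\in D(s)}Bv(s,a),\qquad U_Dv=\max\{\tau,T_Dv\}.
\]
We use the following standard comparison principle.

\begin{lemma}\label{lem:compare}
Let $T$ be $T_D$, $U_D$, the Bellman optimality operator, or the operator on state values in Definition~\ref{def:value}. Then $T$ is monotone and is a $(1-1/H)$-contraction in the norm $\sup|v|/h$. Let $v_T$ be its fixed point. For bounded $v$ and a constant $e\ge0$,
\[
v\le Tv+e\ \Rightarrow\ v\le v_T+eh,\qquad
v\ge Tv-e\ \Rightarrow\ v\ge v_T-eh .
\]
\end{lemma}

\begin{proof}
Monotonicity is clear. By \eqref{eq:h}, $T(v+ch)\le Tv+c(h-1)$ for $c\ge0$, which gives the contraction. If $v\le Tv+e$, then $u=v-eh$ satisfies $Tu\ge Tv-e(h-1)\ge u$. Iterating $T$ gives $u\le v_T$. The other implication is symmetric.
\end{proof}

\subsection{Near-Greedy SVPs}

An SVP is \emph{$\zeta$-optimal} if $V^\pi(s,z)\ge\tau(s)$ for all $s,z$.

\begin{definition}
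An SVP with memory is \emph{near-greedy} if
\begin{equation}\label{eq:ng}
\pi(s,z)=\{a:Q^\pi(s,z,a)\ge\tau(s)\}\qquad\text{for all }s,z.
\end{equation}
It is \emph{$\varepsilon$-near-greedy} if offered actions have $Q^\pi\ge\tau-\varepsilon$ and all other actions have $Q^\pi<\tau+\varepsilon$.
\end{definition}

Equation~\eqref{eq:ng} is the equation of \citet{tang}, applied to the augmented MDP. A near-greedy SVP is $\zeta$-optimal. It is also maximal for its update rule: enlarging menus can only lower $Q^\pi$, so any added action violates the threshold.

For $v:\cS\to\mathbb R$, let $G(v)=\{(s,a):Bv(s,a)\ge\tau(s)\}$. This set increases with $v$. As Tang et al.\ observed, an optimal action $a^*$ at $s$ satisfies
\begin{equation}\label{eq:feasible}
B\tau(s,a^*)=\tau(s)+\zeta r(s,a^*)\ge\tau(s).
\end{equation}
Hence $G(v)$ contains all optimal actions whenever $v\ge\tau$.

\section{Methods}

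The near-greedy rule is not monotone. Higher values admit more actions, and more actions lower the worst-case values. We restore monotonicity by tracking a lower and an upper bound together, and then turn the two limiting bounds into one policy.

\subsection{Constructing Near-Greedy SVPs}\label{sec:construct}

\textbf{Narrow and wide menus.} Start with $V_0^-=\tau$ and $V_0^+=V^*$. For $j\ge0$, let
\begin{equation}\label{eq:iterate}
\begin{aligned}
N_{j+1}&=G(V_j^-),&\qquad V_{j+1}^+&=\text{the fixed point of }T_{N_{j+1}},\\
W_{j+1}&=G(V_j^+),&\qquad V_{j+1}^-&=\text{the fixed point of }U_{W_{j+1}}.
\end{aligned}
\end{equation}
The first iterates $N_1$ and $W_1$ are the conservative and $Q^*$-based baselines of \citet{tang}. Lemma~\ref{lem:nested} shows that the iteration stabilizes. Call its limits $N,W,V^-,V^+$, and put $Q^\pm=BV^\pm$.

\medskip\noindent
\textbf{The two-mode policy.} Define $\pi^\circ$ with $\cZ=\{\wide,\narrow\}$, offering $W(s)$ in the wide mode and $N(s)$ in the narrow mode. After action $a$ at $(s,z)$, the next mode is narrow with probability
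\begin{equation}\label{eq:lambda}
\lambda(s,z,a)=
\begin{cases}
\dfrac{\tau(s)-Q^-(s,a)}{Q^+(s,a)-Q^-(s,a)}&\text{if }z=\wide,\ a\in W(s)\setminus N(s),\\[2ex]
1&\text{if }z=\narrow,\ a\in N(s),\\
0&\text{otherwise,}
\end{cases}
\end{equation}
independently of $s'$. In the first case $Q^-<\tau\le Q^+$, so $\lambda\in(0,1]$.

A user can start in the wide mode. If they choose an action that would be too costly with continued freedom, the system switches to the narrow mode with just enough probability to keep its guarantee. It stays there unless the user overrides the menu.

Both ideas have precedents in other fields. Bracketing a non-monotone rule by a monotone rule on pairs comes from the semantics of logic programs \citep{vangelder,denecker}. Promised continuation values, the use of extreme values, and special continuations after a deviation come from repeated games \citep{abreu,aps}.

\subsection{Learning Near-Greedy SVPs}

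Algorithm~\ref{alg} keeps two tables and moves them toward each other whenever an averaged TD error is large enough. We call one pass through its outer loop a \emph{sweep}. In the \emph{online} version, each sweep uses the next $n$ visits to each pair. Only running averages are needed, so it stores $O(m)$ numbers. In the \emph{replay} version, every sweep reuses the same $n$ independent transitions per pair.

Tang et al.'s algorithm takes $V^*$ as input. Ours needs $h$ and an estimate $\hat\tau$ of $\tau$, which can itself be learned (Appendix~\ref{app:threshold}).

\begin{algorithm}[t]
\caption{Two-table TD learning}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} step $\eta\in(0,1/6]$, margin $\rho\ge0$, batch size $n$, $h$, and $\hat\tau$ with $|\hat\tau-\tau|\le\eta$
\State $\theta\gets\hat\tau-5\eta h$;\quad $q^-(s,a)\gets-h(s)$;\quad $q^+(s,a)\gets h(s)$
\Repeat
\State $\hat N(s)\gets\{a:q^-(s,a)\ge\theta(s)\}$;\quad $\hat W(s)\gets\{a:q^+(s,a)\ge\theta(s)\}$
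\State abort if some $\hat W(s)$ is empty or some $q^-(s,a)>q^+(s,a)$
\State $v^-(s)\gets\max\{\theta(s),\min_{a\in\hat W(s)}q^-(s,a)\}$
\State $v^+(s)\gets\min_{a\in\hat N(s)}q^+(s,a)$, or $h(s)$ if $\hat N(s)$ is empty
\For{each $(s,a)$}
\State $\Delta^\pm\gets$ average of $r+\gamma v^\pm(s')-q^\pm(s,a)$ over $n$ transitions $(r,s')$ from $(s,a)$
\State \textbf{if} $\Delta^-\ge2\eta$ \textbf{then} $q^-(s,a)\gets q^-(s,a)+\eta$
\State \textbf{if} $\Delta^+\le-2\eta$ \textbf{then} $q^+(s,a)\gets q^+(s,a)-\eta$
\EndFor
\Until{no entry changes}
\State \Return the two-mode policy \eqref{eq:lambda} with menus $\hat N,\hat W$, using
\Statex \hspace{2em} $\min\{1,(\theta+\rho-q^-)/(q^+-q^-)\}$ as the probability in its first case
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

We first check that the construction is well defined.

\begin{lemma}\label{lem:nested}
For all $j\ge0$,
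\[
\tau\le V_j^-\le V_{j+1}^-\le V_{j+1}^+\le V_j^+\le V^*.
\]
For $j\ge1$ the menus are non-empty and $N_j\subseteq N_{j+1}\subseteq W_{j+1}\subseteq W_j$. All four sequences are constant for $j\ge m$.
\end{lemma}

\begin{proof}
We prove by induction that
\begin{equation}\label{eq:inv}
\tau\le V_j^-\le V_j^+,\qquad U_{W_{j+1}}V_j^-\ge V_j^-,\qquad T_{N_{j+1}}V_j^+\le V_j^+ .
\end{equation}
By \eqref{eq:feasible}, the first condition makes the menus of $N_{j+1}\subseteq W_{j+1}$ non-empty.

\emph{Base case.} For every $D$, we have $U_D\tau\ge\tau$ and $T_DV^*\le V^*$.

\emph{Inductive step.} Write $T=T_{N_{j+1}}$ and $U=U_{W_{j+1}}$. Suppose $V_j^-\le x\le y\le V_j^+$. The definition of $N_{j+1}$ gives $Ty\ge TV_j^-\ge\tau$. The inclusion $N_{j+1}\subseteq W_{j+1}$ gives $Ty\ge T_{W_{j+1}}x$. Together with \eqref{eq:inv}, these show
\[
V_j^-\le Ux\le Ty\le V_j^+ .
\]
Iterating from $(x,y)=(V_j^-,V_j^+)$ and taking limits gives $V_j^-\le V_{j+1}^-\le V_{j+1}^+\le V_j^+$. Applying $G$ gives $N_{j+1}\subseteq N_{j+2}\subseteq W_{j+2}\subseteq W_{j+1}$. Therefore
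\[
U_{W_{j+2}}V_{j+1}^-\ge UV_{j+1}^-=V_{j+1}^-,\qquad
T_{N_{j+2}}V_{j+1}^+\le TV_{j+1}^+=V_{j+1}^+ .
\]
This completes the induction. Finally, $|W_j\setminus N_j|$ starts below $m$ and falls whenever a menu changes. Once both menus repeat, so does everything after them.
\end{proof}

\begin{theorem}\label{thm:exist}
For every MDP with non-negative rewards satisfying \eqref{eq:h}, and every $\zeta\in[0,1]$:
\begin{enumerate}
\item[(a)] The two-mode policy $\pi^\circ$ is near-greedy, with values $V^-$ in the wide mode and $V^+$ in the narrow mode. For rational data, it is computable in time polynomial in the input length.
\item[(b)] Every near-greedy SVP, with any memory, satisfies
\[
N(s)\subseteq\pi(s,z)\subseteq W(s),\qquad V^-(s)\le V^\pi(s,z)\le V^+(s).
\]
\item[(c)] The near-greedy menu at each state is unique, across all policies and memory states, if and only if $N=W$. In that case $N$ is a memoryless near-greedy SVP. This holds whenever no pair $(s,a)\in W_1\setminus N_1$ can be followed by a return to $s$, and in particular on every DAG.
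\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.} Insert the proposed values into Definition~\ref{def:value}. The resulting action values are $(1-\lambda)Q^-+\lambda Q^+$. Since $N=G(V^-)$ and $W=G(V^+)$, they are as follows:
\[
\begin{array}{c|cc}
&\text{offered action}&\text{other action}\\\hline
\wide&\max\{\tau,Q^-\}\ge\tau&Q^-<\tau\\
\narrow&Q^+\ge\tau&Q^-<\tau
\end{array}
\]
The minima over offered actions are $U_WV^-=V^-$ and $T_NV^+=V^+$. So the proposed values are the true ones, and the table proves \eqref{eq:ng}.

\emph{Computation.} The vector $V^*$ is found by linear programming. So is $V_j^+$, which is the largest $v$ with $v(s)\le Bv(s,a)$ for all $(s,a)\in N_j$.

The equation for $V_j^-$ contains both a maximum and a minimum, so we solve it in stages. For $Y\subseteq\cS$, let $v_Y$ solve $v=T_{W_j}v$ on $Y$ and $v=\tau$ elsewhere. This is again the fixed point of a monotone contraction, and is found by a linear program. Start with $Y=\varnothing$. While some $s\notin Y$ has $T_{W_j}v_Y(s)>\tau(s)$, add it to $Y$. The new operator maps the old vector to one at least as large, so $v_Y$ increases and stays at least $\tau$. After at most $|\cS|$ additions, $v_Y=U_{W_j}v_Y$. In total we solve $O(m|\cS|)$ linear programs, with coefficients taken from the input and $\tau$.

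\emph{Extremality.} Let $\pi$ be near-greedy, and put $x=\inf_zV^\pi(\cdot,z)$ and $y=\sup_zV^\pi(\cdot,z)$. Then $V_0^-\le x\le y\le V_0^+$. Suppose $V_j^-\le x\le y\le V_j^+$. Since $Bx\le Q^\pi\le By$, equation \eqref{eq:ng} gives $N_{j+1}(s)\subseteq\pi(s,z)\subseteq W_{j+1}(s)$. Hence $y\le T_{N_{j+1}}y$ and $x\ge U_{W_{j+1}}x$. Lemma~\ref{lem:compare} gives $V_{j+1}^-\le x\le y\le V_{j+1}^+$, and (b) follows by induction.

\emph{Uniqueness.} The equivalence in (c) follows from (a) and (b). Suppose $N$ and $W$ agree on a set of states $Y$ that is closed under all transitions. On $Y$, the function $V^+\ge\tau$ is a fixed point of $U_W$, so $V^+=V^-$ there. For $Y=\cS$, this gives $N=G(V^+)=G(V^N)$, so $N$ is near-greedy.

Finally, any pair in $W\setminus N$ has $Q^-<Q^+$. By the previous paragraph, some state reachable after that pair again has an action in $W\setminus N$. If $W\ne N$, repeating this in a finite MDP produces a pair of $W\setminus N\subseteq W_1\setminus N_1$ that can be followed by a return to its own state.
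\end{proof}

Part (c) contains Theorem~1 of \citet{tang}. The next result, proved in Appendix~\ref{app:learn}, removes the DAG hypothesis from learning.

\begin{theorem}\label{thm:learn}
In the setting of Theorem~\ref{thm:exist}:
\begin{enumerate}
\item[(a)] Suppose rewards have bounded variance and every pair is visited infinitely often. Run the online version of Algorithm~\ref{alg} for $k=6,7,\dots$, with $\eta=1/k$, $\rho=9\eta H$ and $n=k^5$. Almost surely, the final tables of run $k$ converge to $Q^-$ and $Q^+$, and for all large $k$ the output is an exactly near-greedy SVP with menus $N$ and $W$.
\item[(b)] Suppose observed rewards lie in $[0,1]$, and let $\varepsilon,\delta\in(0,1)$. Run the replay version with $\eta=\varepsilon/(9H)$ and $\rho=0$. A total of
\[
mn=O\!\left(\frac{mH^6}{\varepsilon^3}\log\frac{2mH}{\varepsilon\delta}\right)
\]
transitions suffices for the output to be $\varepsilon$-near-greedy with probability at least $1-\delta$.
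\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) allows action values to equal the threshold, a case that needs care even on a DAG. Take one state with two terminating actions, paying $1$ and a Bernoulli$(1/2)$ reward, and let $\zeta=1/2$. With sample-average step sizes, the second estimate crosses $\tau$ infinitely often. The menu learned by Tang et al.'s algorithm then never settles. The offset $5\eta h$ in Algorithm~\ref{alg} prevents this.
\end{remark}

Randomized recommendations may be unwelcome in practice. They can be avoided by using more memory (Appendix~\ref{app:det}). Call $g\in(0,1]$ a \emph{gap} if no memoryless SVP $D$ and state $s$ satisfy $\tau(s)-g<V^D(s)<\tau(s)$. A gap always exists, since there are finitely many $D$.

\begin{theorem}\label{thm:det}
Let $g$ be a gap and $L=\lfloor H\ln(H/g)\rfloor+1$. There is a deterministic, exactly near-greedy SVP with at most $m(L+1)$ memory states. For rational data, one can choose $g$ and compute this SVP in time polynomial in $H$ and the input length.
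\end{theorem}

In Theorems~\ref{thm:exist} and~\ref{thm:det}, an action may fail the threshold because of what the policy would offer after an override. One may prefer to judge all actions against the same future, which is what action-blind memory does. Exact solutions can then fail to exist (Proposition~\ref{prop:blind}). Any positive tolerance restores existence, with no loss in the worst-case guarantee (Appendix~\ref{app:blind}).

\begin{theorem}\label{thm:blind}
Let $\varepsilon>0$ and $M=1+\lfloor\zeta H\|V^*\|_\infty/\varepsilon\rfloor$. There is a deterministic, action-blind SVP with at most $M$ memory states that is $\zeta$-optimal and $\varepsilon$-near-greedy. Given $V^*$, it is computed from $|\cS|M$ applications of $B$. With randomized action-blind updates, two memory states suffice.
\end{theorem}

\section{Examples and Lower Bounds}\label{sec:examples}

\subsection{A Single Recurrent State}

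The environment \textsf{Loop} has one state and $0<\gamma<1$. Its two actions both return to that state: \emph{good} pays $1$ and \emph{bad} pays $0$. Thus $V^*=H=1/(1-\gamma)$.

For $\gamma=1/2$ and $\zeta=3/4$, the construction gives $V^-=\tau=1/2$ and $V^+=2$. The wide menu offers both actions. Each use of the bad action in that mode withdraws it with probability $1/3$. The next two results show what is lost by restricting the update rule.

\begin{proposition}\label{prop:blind}
For $\gamma=\zeta=1/2$, \textsf{Loop} has no action-blind near-greedy SVP, even with infinite, randomized memory. In particular, neither a memoryless nor a time-dependent solution exists.
\end{proposition}

\begin{proof}
Here $V^*=2$ and $\tau=1$. Suppose $\pi$ is a solution, and let $c(z)\le2$ be the expected value at the next memory state. The bad action is offered exactly when $c(z)=2$, and then $V^\pi(z)=1$. Otherwise $V^\pi(z)=1+c(z)/2<2$. So $V^\pi<2$ everywhere, and hence $c<2$ everywhere. The bad action is therefore never offered, which forces $V^\pi\equiv2$, a contradiction.
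\end{proof}

This argument has the form of Yablo's paradox \citep{yablo}. The same environment shows that the term $H\ln(1/g)$ in Theorem~\ref{thm:det} is needed.

\begin{proposition}
In \textsf{Loop}, choose $\zeta$ so that $\tau=g\in(0,1)$. Then $g$ is a gap, and every deterministic near-greedy SVP has more than $(H-1)\ln(1/g)$ memory states.
\end{proposition}

\begin{proof}
Memoryless SVPs have value $0$ or $H$, so $g$ is a gap. Consider a solution with $k$ memory states. Its values are positive, so the bad action is excluded somewhere. Hence some memory state $z$ has $\gamma V^\pi(z)<g$. Follow a fixed minimizing action at each memory state, starting from $z$. This path has positive value, so it earns a reward within its first $k$ steps. Thus $V^\pi(z)\ge\gamma^{k-1}$ and $\gamma^k<g$. Now use $\ln(1/\gamma)\le1/(H-1)$.
\end{proof}

\subsection{Stopping on a Graph}

Without memory, even deciding existence is hard.

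\begin{proposition}
Deciding whether a memoryless near-greedy SVP exists is NP-complete, even with two actions, $\gamma=1/2$ and $\zeta=9/16$. The same holds for $\varepsilon$-near-greedy SVPs, for each rational $\varepsilon\in[0,1/16)$.
\end{proposition}

\begin{proof}
A candidate is checked by linear programming. A \emph{kernel} of a digraph is a vertex set $Y$ such that $s\in Y$ if and only if $s$ has no out-neighbor in $Y$. Deciding whether a kernel exists is NP-complete for digraphs of out-degree at most two \citep{fraenkel}.

Make each vertex a state. The action \emph{stop} pays $1$ and terminates. The action \emph{wait} pays $0$ and moves to a uniformly random out-neighbor; at a sink it pays $1/2$ and terminates. Then $V^*\equiv1$ and $\tau\equiv7/16$.

Any solution offers stop everywhere. For such an SVP, let $Y$ be the set of states that offer wait. The value is $1$ outside $Y$ and at most $1/2$ on $Y$. Waiting therefore has value $1/2$ if no out-neighbor lies in $Y$, and at most $3/8$ otherwise. So the SVP is $\varepsilon$-near-greedy exactly when $Y$ is a kernel.
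\end{proof}

\section{Conclusion}

Near-greedy recommendations do not require an acyclic environment. With one bit of memory they exist for every margin, can be computed in polynomial time, and can be learned without a model. On a DAG the two modes coincide and give the policy of \citet{tang}. Our results are theoretical and tabular, and we have not tested the policies on clinical data. We do not claim that the powers of $H$ and $\varepsilon$ in Theorem~\ref{thm:learn}(b), or the factor $m$ in Theorem~\ref{thm:det}, are optimal.

\appendix

\section{Convergence Analysis for Algorithm~\ref{alg}}\label{app:learn}

Put $d=\tau-\theta$, so that $|d-5\eta h|\le\eta$. From \eqref{eq:h} and \eqref{eq:feasible},
\begin{equation}\label{eq:d}
0<d\le6\eta h,\qquad \gamma Pd\le d-3\eta,\qquad B\theta(s,a^*)\ge\theta(s)+3\eta .
\end{equation}
In particular, $-h\le\theta\le\tau\le h$.

Let $K=\lceil2H/\eta\rceil$. The difference $q^+-q^-$ starts at $2h$ and falls by $\eta$ with each update. A sweep that passes the abort test has $-h\le q^-\le q^+\le h$, so each pair has been updated at most $K$ times before it. Whatever the samples, at most $mK+1$ sweeps pass the test, and each of them has $|v^\pm|\le H$.

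Call a run \emph{accurate} if every average of $r+\gamma v^\pm(s')$ that it computes is within $\eta$ of $Bv^\pm(s,a)$.

\subsection{Accurate Runs}

\begin{lemma}\label{lem:approx}
An accurate run does not abort, and its output is $(9\eta+\rho)H$-near-greedy. Its final tables satisfy
\begin{equation}\label{eq:final}
Bv^--3\eta\le q^-\le Bv^-\le Bv^+\le q^+\le Bv^++3\eta .
\end{equation}
\end{lemma}

\begin{proof}
If the abort test is passed, then $\theta\le v^-\le v^+$. Indeed, $v^-\le h$, and each $a\in\hat N(s)\subseteq\hat W(s)$ has $q^+(s,a)\ge q^-(s,a)\ge v^-(s)$.

We show by induction that each sweep passes the test and starts with $q^-\le Bv^-$ and $Bv^+\le q^+$. Initially $v^-=\theta$ and $v^+=h$, so this follows from \eqref{eq:h}. By accuracy, the tables at the end of a sweep satisfy
\begin{equation}\label{eq:step}
q^-_{\rm new}\le Bv^-\le Bv^+\le q^+_{\rm new}.
\end{equation}
Also $q^+_{\rm new}(s,a^*)\ge B\theta(s,a^*)\ge\theta(s)$, so the next test is passed. Since $q^-$ rises and $q^+$ falls, $\hat N$ grows and $\hat W$ shrinks. Thus $v^-$ rises and $v^+$ falls, which completes the induction.

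In the last sweep no update occurs, which gives the outer inequalities of \eqref{eq:final}. By \eqref{eq:d}, $q^-(s,a^*)\ge B\theta(s,a^*)-3\eta\ge\theta(s)$. So every $\hat N(s)$ is non-empty.

Let $\hat\pi$ be the output and $\hat\lambda$ its switching probabilities. Put $q=(1-\hat\lambda)q^-+\hat\lambda q^+$. In the wide mode, an action in $\hat W\setminus\hat N$ has $q\in[\theta,\theta+\rho]$. In the narrow mode, an action in $\hat N$ has $q=q^+$. In all other cases $q=q^-$. Consequently, an action is offered exactly when $q\ge\theta$. The minimum of $q$ over offered actions is $v^+$ in the narrow mode, and lies in $[v^-,v^-+\rho]$ in the wide mode.

By \eqref{eq:final}, the pair $(v^-,v^+)$ therefore satisfies the Bellman equation of $\hat\pi$ up to an error of $3\eta+\rho$. Lemma~\ref{lem:compare} and \eqref{eq:h} give
\[
|Q^{\hat\pi}-q|\le3\eta+(3\eta+\rho)(h-1)\le(3\eta+\rho)H .
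\]
The claim follows from $|\theta-\tau|\le6\eta H$.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $\rho=9\eta H$. For all sufficiently small $\eta$, depending only on the MDP, $h$ and $\zeta$, an accurate run outputs an exactly near-greedy SVP with menus $N$ and $W$. Moreover,
\begin{equation}\label{eq:close}
Q^--6\eta H\le q^-\le Q^-,\qquad Q^+\le q^+\le Q^++3\eta H .
\end{equation}
\end{lemma}

\begin{proof}
The numbers $\tau(s)-BV_j^\pm(s,a)$ form a finite set. Take $9\eta H$ smaller than every positive one. Then
\begin{equation}\label{eq:round}
BV_j^\pm(s,a)\ge\tau(s)-9\eta H\quad\Rightarrow\quad BV_j^\pm(s,a)\ge\tau(s).
\end{equation}

\emph{The tables do not overshoot.} Initially $q^-\le Q^-$ and $q^+\ge Q^+$. Whenever this holds, \eqref{eq:round} gives $\hat N\subseteq N$, and $\theta\le\tau$ gives $W\subseteq\hat W$. Hence $v^-\le V^-$ and $v^+\ge V^+$. By \eqref{eq:step}, the two table inequalities persist to the next sweep.

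\emph{The tables move far enough.} We show by induction on $j$ that, at termination,
\[
v^-+d\ge V_j^-,\qquad v^+\le V_j^++3\eta h .
\]
For $j=0$, the first inequality is $v^-\ge\theta$. The second follows from $v^+\le\max_aBv^++3\eta$ and Lemma~\ref{lem:compare}. Assume both for $j$. Equations \eqref{eq:d} and \eqref{eq:final} give
\begin{equation}\label{eq:progress}
q^-+d\ge B(v^-+d)\ge BV_j^-,\qquad q^+\le BV_j^++3\eta h .
\end{equation}
The first bound implies $N_{j+1}\subseteq\hat N$. The second, with \eqref{eq:round}, implies $\hat W\subseteq W_{j+1}$. It follows that
\[
v^-+d\ge U_{W_{j+1}}(v^-+d),\qquad v^+\le T_{N_{j+1}}v^++3\eta .
\]
Lemma~\ref{lem:compare} completes the induction. For large $j$, the two parts give $\hat N=N$ and $\hat W=W$, and \eqref{eq:progress} gives the remaining bounds in \eqref{eq:close}.

\emph{The output is exact.} The output differs from $\pi^\circ$ only in the wide-mode switching probabilities on $W\setminus N$. There, either $\hat\lambda=1$ or
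\[
(1-\hat\lambda)Q^-+\hat\lambda Q^+\ge\theta+\rho-3\eta H\ge\tau .
\]
In both cases $\hat\lambda\ge\lambda$. Since $Q^+>Q^-$ on these pairs, \eqref{eq:close} also shows that $\|\hat\lambda-\lambda\|_\infty\to0$ as $\eta\to0$, uniformly over accurate runs.

As $0\le V^+-V^-\le H$, the Bellman operator of $\hat\pi$ raises $(V^-,V^+)$ by an amount between $0$ and $H\|\hat\lambda-\lambda\|_\infty$. By Lemma~\ref{lem:compare}, $Q^{\hat\pi}\ge Q^{\pi^\circ}$ and $Q^{\hat\pi}\to Q^{\pi^\circ}$. Offered actions therefore meet the threshold. The finitely many other actions fail it strictly under $\pi^\circ$, so they also fail it under $\hat\pi$ for small $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

\emph{Online version.} Given the history at the start of a sweep, $v^\pm$ are fixed. The centered targets at successive visits to a pair are martingale differences with uniformly bounded variance. By Chebyshev's inequality, one average in run $k$ is inaccurate with probability $O(1/(n\eta^2))=O(k^{-3})$. The run computes at most $2m(mK+1)=O(k)$ averages, so it is inaccurate with probability $O(k^{-2})$. By the Borel--Cantelli lemma, almost surely all but finitely many runs are accurate. Lemma~\ref{lem:exact} gives (a).

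\emph{Replay version.} Now $v^\pm$ depend on the samples with which they are evaluated. We use a description-length argument, as in adaptive data analysis \citep{blum,dwork}, separately for each pair.

Fix a pair $i$ and condition on the samples of all other pairs. The samples of $i$ affect the run only through its two update tests in each sweep. The vectors $v^\pm$ of a sweep are thus determined by the sweep number and by which earlier tests at $i$ caused an update. There are at most $2mK$ earlier tests at $i$, and at most $K$ of them caused an update. All vectors used in the run therefore belong to a list of size at most
\[
2(mK+1)(2mK+1)^K\le(2mK+2)^{K+1}
\]
that does not depend on the samples of $i$.

Each target lies in $[-H,H+1]$. Hoeffding's inequality and a union bound over the list and over $i$ show that the run is inaccurate with probability at most
\[
2m\,(2mK+2)^{K+1}\exp\!\left(-\frac{2n\eta^2}{9H^2}\right).
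\]
For $\eta=\varepsilon/(9H)$ we have $K=O(H^2/\varepsilon)$. This probability is then at most $\delta$ for some $n=O(H^6\varepsilon^{-3}\log(2mH/(\varepsilon\delta)))$. Lemma~\ref{lem:approx} gives (b). \qed

\subsection{Learning the Threshold}\label{app:threshold}

If $V^*$ is unknown, use phased Q-learning \citep{kearns}. Start from $u_0=0$. Obtain $u_{j+1}$ by estimating $Bu_j$ from fresh samples, maximizing over actions, and clipping to $[0,h]$. If all estimates are within $e=\eta/(2H)$, induction using \eqref{eq:h} gives
\[
|u_j-V^*|\le\bigl(e+(1-1/H)^j\bigr)h .
\]
So $\hat\tau=(1-\zeta)u_J$ is a valid input for $J=\lceil H\ln(2H/\eta)\rceil$. In part (a), batches of size $k^5$ add a summable failure probability $O(k^{-3}\log k)$. In part (b), Hoeffding's inequality gives an additional $mH^7/\varepsilon^2$ samples, up to constants and logarithmic factors.

\section{Deterministic Memory: Proof of Theorem~\ref{thm:det}}\label{app:det}

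We run near-greedy value iteration $m$ times. Each run starts from the exact value of the actions that survived the whole previous run.

Let $C_0$ be the set of optimal pairs, so $V^{C_0}=V^*$. For $u=0,\dots,m-1$, define
\begin{gather*}
D_{u,0}=C_u,\qquad v_{u,0}=V^{C_u},\\
D_{u,k}=G(v_{u,k-1}),\qquad v_{u,k}=T_{D_{u,k}}v_{u,k-1}\qquad(1\le k\le L),\\
C_{u+1}=D_{u,1}\cap\dots\cap D_{u,L}.
\end{gather*}

\emph{Every $C_u$ is $\zeta$-optimal.} Suppose $V^{C_u}\ge\tau$. By \eqref{eq:feasible} and induction on $k$, each $D_{u,k}$ with $k\ge1$ contains all optimal pairs, and $v_{u,k}\ge\tau$. In particular, $C_{u+1}$ has non-empty menus. Since $C_{u+1}\subseteq D_{u,k}$ for $k\ge1$, and all values lie in $[0,h]$,
\[
\tau\le v_{u,L}\le T_{C_{u+1}}^Lv_{u,0}\le V^{C_{u+1}}+He^{-L/H}<V^{C_{u+1}}+g .
\]
As $g$ is a gap, $V^{C_{u+1}}\ge\tau$.

\emph{Choosing the runs.} Let $I_t=C_t\cap\dots\cap C_m$. The $m+1$ sets $I_0\subseteq\dots\subseteq I_m$ have sizes between $1$ and $m$. Hence $I_t=I_{t+1}$ for some $t<m$. Use the memory states $(u,k)$ with $t\le u<m$ and $0\le k\le L$, with menus $D_{u,k}$. Each of these menus contains $C_u$ or $C_{u+1}$, and so contains $I_t$.

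\emph{The update rule.} After an offered action, move from $(u,k)$ to $(u,\max\{k-1,0\})$. A pair $(s,a)$ that is not offered lies outside $I_t=I_{t+1}$. It therefore lies outside $C_{u'+1}$ for some $t\le u'<m$, and hence outside $D_{u',k'}$ for some $k'\ge1$. Fix such indices, and after this action move to $(u',k'-1)$.

The functions $v_{u,k}$ solve the Bellman equation of this policy, so they are its values. Offered actions meet the threshold, by the definition of $D_{u,k}$ if $k\ge1$ and by $\zeta$-optimality of $C_u$ if $k=0$. Any other action has value $Bv_{u',k'-1}(s,a)<\tau(s)$. This proves \eqref{eq:ng}.

\emph{Running time.} For rational data, $V^*$ and each $V^D$ solve a non-singular linear system formed from the input. Cramer's rule gives an explicit gap $g$ with $\ln(1/g)$ polynomial in the input length. The construction uses $O(m)$ linear programs and $mL$ applications of $B$. Bit lengths grow at most linearly in $k$, up to factors polynomial in the input length. \qed

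\section{Action-Blind Memory: Proof of Theorem~\ref{thm:blind}}\label{app:blind}

We round near-greedy value iteration to a grid. There can be exponentially many grid vectors, but we only need each coordinate to repeat, and different coordinates may repeat at different times.

Put $\eta=\varepsilon/H$, $J=|\cS|M$ and $v_0=\tau$. For $k=1,\dots,J$, let $D_k=G(v_{k-1})$, and let $v_k(s)$ be $T_{D_k}v_{k-1}(s)$ rounded down to the grid $\tau(s)+\eta\mathbb Z$. By induction and \eqref{eq:feasible}, the menus are non-empty and $\tau\le v_k\le V^*$. Each coordinate therefore takes at most $M$ values.

For each state $s$ and each value $x$ that it takes, let $k(s,x)$ be the last index $k\le J$ with $v_k(s)=x$. There are at most $J$ such indices, so some $j\in\{0,\dots,J\}$ is not one of them. Put $X(s)=\{v_k(s):j\le k\le J\}$. Then $k(s,x)>j$ for every $x\in X(s)$.

At state $s$, the memory holds a promised value $x\in X(s)$. We label these values by $1,\dots,M$, repeating some if needed. With $k=k(s,x)$, the policy offers $D_k(s)$. On arrival at $s'$, it sets the promise to $v_{k-1}(s')$, which lies in $X(s')$ because $k-1\ge j$. This rule is deterministic and action-blind.

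The Bellman operator of this policy raises the function $(s,x)\mapsto x$ by an amount in $[0,\eta)$. Lemma~\ref{lem:compare} gives $x\le V^\pi(s,x)\le x+\eta h(s)$, and hence
\[
Bv_{k-1}(s,a)\le Q^\pi(s,x,a)\le Bv_{k-1}(s,a)+\varepsilon .
\]
So offered actions have value at least $\tau$, and all others have value below $\tau+\varepsilon$.

For two memory states, keep only the promises $\min X(s)$ and $\max X(s)$. Replace the next promise $v_{k-1}(s')$ by a lottery between $\min X(s')$ and $\max X(s')$ with that mean. The Bellman operator acts on $(s,x)\mapsto x$ as before, so the same bounds hold. \qed

\end{document}
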